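# How much restarting can gain in right preconditioned MINRES for singular systems

Claude

*Autonomous unpublished manuscript*

**Summary**

A few restarts of right preconditioned MINRES have been observed to lower the normal equation residual of inconsistent symmetric systems. We ask how much restarts can gain in exact arithmetic. We study the smallest normalized normal equation residual within $N$ iterations, in the worst case over all dimensions and condition numbers. Without restarts it has order $N^{-1/2}$. We first prove that a bounded number of restarts, placed by any deterministic rule that reads the scalars already computed by MINRES, gains at most a power of $\log N$. With any number of restarts, however placed, the worst case is at least $1/(2N+2)$ for semidefinite matrices and $\sqrt2/(N+2)$ for general symmetric matrices. Hence restarts cannot reach the order $N^{-2}$ that the Krylov subspace offers in the semidefinite case. Schedules based on halving the cycle length attain the order $N^{-1}$, and they attain both constants asymptotically along a sequence of $N$. Finally, for the last iterate of a schedule with $s$ restarts fixed in advance, the best worst-case value is exactly $2^{-(s+1)}$ when the number of iterations is unrestricted.

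**KEYWORDS**

inconsistent systems, MINRES method, orthogonal polynomials, restart, right preconditioning, worst-case convergence

## 1 | INTRODUCTION

Let $A\in\mathbb R^{n\times n}$ be nonzero, symmetric and possibly singular, and let $M$ be symmetric positive definite. The system

$$Ax=b \tag{1}$$

need not be consistent. Sugihara, Hayami and Zheng[1] proved that the minimum residual (MINRES) method[2] with right preconditioner $M$ nevertheless solves, without breakdown, the problem

$$\min_{x\in\mathbb R^n}\|b-Ax\|_{M^{-1}}. \tag{2}$$

The solutions of (2) are characterized by $AM^{-1}r=0$, where $r=b-Ax$. Convergence is therefore judged by the size of $AM^{-1}r_j$.

In their experiments on symmetric positive semidefinite (SPSD) systems, this quantity stagnated, and one or two restarts lowered it considerably. They suggested rounding errors as the cause and proposed an automatic restart test.

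In exact arithmetic, a restarted iterate cannot have a smaller $\|r_j\|_{M^{-1}}$ than the unrestarted one. However, MINRES does not minimize the quantity being monitored. This raises the question of this paper: *in exact arithmetic, how much can restarts reduce the normal equation residual, and how many restarts does this take?*

Let $\lambda$ be the spectral radius of $AM^{-1}$. We measure convergence by

$$\varepsilon_j=\frac{\|AM^{-1}r_j\|_{M^{-1}}}{\lambda\,\|r_0\|_{M^{-1}}}. \tag{3}$$

All worst cases are taken over all dimensions and condition numbers.

### 1.1 | Results

Table 1 summarizes the bounds for the best iterate.

**TABLE 1** Worst case of $\min_{j\le N}\varepsilon_j$ in exact arithmetic. The lower bounds in the first three rows hold already for SPSD matrices.

| Restarts | Lower bound | Upper bound |
|---|---|---|
| None | $1/\sqrt{8(N+1)}$ | $\sqrt{2/(N+1)}$ |
| At most $s$, by a rule as in Definition 1 | $N^{-1/2-o(1)}$ for fixed $s$ | as above, for the best rule |
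| Constant cycle length, or the automatic test of Reference 1 | $1/(6\sqrt{N+1})$ | not studied |
| Best schedule, SPSD $A$ | $1/(2N+2)$ | $1/(2N+1-2p)$ if $N=2^p-1+p$ |
| Best schedule, symmetric $A$ | $\sqrt2/(N+2)$ | $\sqrt2/N$ if $N=2^{p+1}$ |

Thus a few restarts do not change the exponent (Theorem 1), logarithmically many double it (Theorem 3), and no number of restarts does more (Theorem 2). For the last iterate of a fixed schedule, each restart is worth exactly a factor of two (Theorem 4).

### 1.2 | Related work

MINARES[3] minimizes $\|Ar_j\|_2$ over the Krylov subspace. Applied to the symmetrically preconditioned SPSD system, it gives $\varepsilon_N\le(N+1)^{-2}$. This follows from the residual polynomial $(1-T_{N+1}(1-2x))/(2(N+1)^2x)$, where $T_k$ is the Chebyshev polynomial. See Nemirovsky[4] for optimal rates of this kind. Theorem 2 separates every restarted MINRES iteration from this rate.

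Embree[5] showed that a shorter restart length can make GMRES converge faster. Baker, Jessup and Kolev[6] varied the restart length and analyzed angles between residuals in the symmetric case. Vecharynski and Langou[7] proved that, for normal matrices and constant restart length, the reduction factor per cycle never improves. Colbrook, Stepaniants and Townsend[8] determined when the residual directions at constant restart length must approach a two-cycle, which settled a conjecture of Forsythe.[9] These works concern the minimized norm or the residual directions, rather than (3).

Three known ideas enter our arguments. Duintjer Tebbens and Meurant[10] showed that stagnation at the end of a GMRES cycle is mirrored in the next cycle, and Lemma 2 is a quantitative form of this for symmetric matrices. The proof of Theorem 1 uses Bernstein–Szegő weights.[11] It also uses the fact that Galerkin residuals of shifted systems remain collinear under restarts.[12] All properties that we need, apart from textbook facts on orthogonal polynomials, are proved below.

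## 2 | RESTARTED RIGHT PRECONDITIONED MINRES

---
**Algorithm 1** Restarted right preconditioned MINRES (essence)

1: Choose $x_0$ and restart points $0=n_0<n_1<\dots<n_s<n_{s+1}=N$.

2: For $i=0,\dots,s$ and $n_i<j\le n_{i+1}$, let $x_j$ minimize $\|b-Ax\|_{M^{-1}}$ over $x_{n_i}+M^{-1}K_{j-n_i}(AM^{-1},r_{n_i})$.

---

Here, $K_k(C,v)=\operatorname{span}(v,Cv,\dots,C^{k-1}v)$. The cycle lengths $k_i=n_{i+1}-n_i$ form the *schedule* $(k_0,\dots,k_s)$. Once a solution of (2) is reached, the residual stays constant.

Put

$$B=\lambda^{-1}M^{-1/2}AM^{-1/2},\qquad u_j=\frac{M^{-1/2}r_j}{\|r_0\|_{M^{-1}}},\qquad \eta_j=\|u_j\|,$$

where $\|\cdot\|$ is the Euclidean norm. Then $\|B\|=\|u_0\|=1$ and $\varepsilon_j=\|Bu_j\|$.

Let $S_k(v)=\operatorname{span}(Bv,\dots,B^kv)$. A cycle of length $k$ maps $v$ to $R_kv$, the component of $v$ orthogonal to $S_k(v)$. We write

$$\Delta_k(v)=\|v-R_kv\|^2=\|v\|^2-\|R_kv\|^2 .$$

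**Definition 1.** A *restart rule* decides deterministically, after iteration $j$, whether to restart from $x_j$. It may use $N$, $\lambda$, $\|r_0\|_{M^{-1}}$ and the moments $u_0^{\mathrm T}B^lu_0$, $0\le l\le 2j$.

In these variables, each vector formed in the first $j$ iterations is a polynomial in $B$ of degree at most $j$ applied to $u_0$. Hence a rule may use all Lanczos coefficients and rotations computed so far, as well as $\eta_0,\dots,\eta_j$ and $\varepsilon_0,\dots,\varepsilon_{j-1}$. It may not use $\varepsilon_j$, which needs a further product with $A$. Every fixed schedule is a rule. Only Theorem 1 needs this restriction on how the restart points are chosen.

Throughout, let $d=1$ if $A$ is assumed to be SPSD, and $d=2$ for general symmetric $A$. Then

$$\|Bv\|^2\le v^{\mathrm T}B^dv\le\|B^dv\|\,\Delta_d(v)^{1/2}\le\|Bv\|\,\Delta_d(v)^{1/2},$$

so that

$$\|Bv\|^2\le\Delta_d(v). \tag{4}$$

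**Proposition 1.** *Without restarts, $\min_{j\le N}\varepsilon_j\le\sqrt{d/(N+1)}$.*

*Proof.* Because $R_du_j\in u_0+S_{j+d}(u_0)$, (4) gives $\varepsilon_j^2\le\eta_j^2-\eta_{j+d}^2$. The sum over $j=0,\dots,N$ is at most $d$. □

### 2.1 | Model problems

Our lower bounds use diagonal matrices $B$ with spectrum in $[-1,1]$. We tacitly append an eigenvalue $1$ on which $u_0$ has no component, so that $\|B\|=1$.

These examples can be realized with $M=I$. They can also be realized with the symmetric successive over-relaxation (SSOR) preconditioner of Reference 1 for $\omega=1$. Indeed, for $x\le1$ and $c=\sqrt{1-x}$, the block

$$A=\begin{bmatrix}1&c\\c&1\end{bmatrix}\quad\text{has the SSOR matrix}\quad M=\begin{bmatrix}1&c\\c&1+c^2\end{bmatrix},$$

and $AM^{-1}$ has eigenvalues $1$ and $x$.

The examples for Theorem 1 are singular and inconsistent. The others become so if we append a zero eigenvalue with component $\zeta\ne0$. For a given schedule, this multiplies every $\varepsilon_j$ by $(1+\zeta^2)^{-1/2}$, which can be arbitrarily close to one.

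**Lemma 1.** *Let $\nu$ be a finite positive measure on $[-1,1]$, symmetric about $0$ and with infinite support. Let $t_l,w_l$ be the nodes and weights of its $(N+1)$-point Gauss rule. Let $u_0$ have squared component $\gamma w_l/(1-t_l)$ at the eigenvalue $(1-t_l)/2$ of $B$, where $\gamma>0$, and let any remaining part of $u_0$ lie in the null space of $B$.*

*(Point 1) For every schedule, $u_j=Q_j(I-2B)u_0$, where $Q_0=1$ and $Q_{n_i+k}=pQ_{n_i}$ for $1\le k\le k_i$. Here, $p$ is the orthogonal polynomial of degree $k$ for $Q_{n_i}^2d\nu$ with $p(1)=1$. The polynomial $Q_j$ has degree $j$, the parity of $j$, and all its zeros in $(-1,1)$. For $j\le N$,*

$$2\|Bu_j\|^2=u_j^{\mathrm T}Bu_j=\frac\gamma2\int Q_j^2\,d\nu. \tag{5}$$

*(Point 2) Let $P_j$ be the orthogonal polynomials of $\nu$ with $P_j(1)=1$. Without restarts,*

$$\eta_{j-1}^2-\eta_j^2=\gamma\int\frac{(P_{j-1}-P_j)^2}{1-t}\,d\nu\qquad(1\le j\le N+1). \tag{6}$$

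*These $N+1$ numbers add up to $\sum_l\gamma w_l/(1-t_l)$.*

*Proof.* For $\deg f\le2N+1$, exactness of the Gauss rule gives

$$u_0^{\mathrm T}Bf(I-2B)u_0=\frac\gamma2\int f\,d\nu .$$

Hence $p(I-2B)u_{n_i}\perp S_k(u_{n_i})$ means that $\int pgQ_{n_i}^2d\nu=0$ whenever $\deg g<k$. The orthogonal polynomial satisfies this. Its zeros lie in $(-1,1)$, so it can be normalized by $p(1)=1$.

By induction, $Q_{n_i}^2d\nu$ is symmetric, so $p$ has the parity of $k$. Thus $\int tQ_j^2d\nu=0$, and (5) follows.

Without restarts, the same argument gives $u_j=P_j(I-2B)u_0$ for $j\le N+1$. The left side of (6) equals $\|u_{j-1}-u_j\|^2$, which is the Gauss rule applied to the right side. The integrand is a polynomial of degree $2j-1$, so the rule is exact. The last claim holds because $P_{N+1}$ vanishes at all nodes. □

## 3 | A BOUNDED NUMBER OF RESTARTS

**Theorem 1.** *Let $N,s\ge1$ and $\ell=\lceil\log_2N\rceil+2$. For every restart rule that makes at most $s$ restarts, there is a singular inconsistent SPSD system on which*

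$$\min_{j\le N}\varepsilon_j\ \ge\ \frac{(8s\ell)^{-(3^s-1)/2}}{16\sqrt{N+1}}. \tag{7}$$

*In particular, for fixed $c>0$, a rule that guarantees $\min_{j\le N}\varepsilon_j\le N^{-1/2-c}$ must allow at least $(1-o(1))\log_3\log N$ restarts.*

*Proof.* We construct a system on which the restarted residual polynomials stay almost parallel to the unrestarted ones.

Put

$$\Gamma=8s\ell,\qquad K_i=\Gamma^{2\cdot3^{s-i}},\qquad a_i=\frac{K_i-1}{K_i+1}\qquad(1\le i\le s).$$

Then

$$K_{i+1}\cdots K_s=\frac{\sqrt{K_i}}{\Gamma},\qquad K_1\cdots K_s=\Gamma^{3^s-1}. \tag{8}$$

For the moment, let $0=n_0<n_1<\dots<n_\sigma<N$ be arbitrary, with $\sigma\le s$. In this proof we set $n_{\sigma+1}=N+1$. Define

$$h_0=1,\qquad h_i(z)=\frac{h_{i-1}(z)+a_iz^{2n_i}h_{i-1}(1/z)}{1+a_i},\qquad \beta_{i,k}(z)=\frac{z^kh_i(1/z)}{h_i(z)}\quad(k\ge2n_i).$$

Each $h_i$ is an even polynomial of degree $2n_i$ with nonnegative coefficients, and $h_i(1)=1$.

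Suppose that $h_i$ has no zero in the closed unit disc. Then $\beta_{i,k}$ is analytic there, has modulus one on the circle, and takes values in $[0,1]$ on $[0,1)$. It vanishes at $0$ if $k>2n_i$. Since

$$h_i=h_{i-1}\frac{1+a_i\beta}{1+a_i},\qquad\text{where }\beta=\beta_{i-1,2n_i}, \tag{9}$$

induction shows that no $h_i$ has a zero in the closed disc. For $z=e^{\mathrm i\theta}$ we also have

$$|h_i|\le|h_{i-1}|\le K_i|h_i|, \tag{10}$$

$$\bigl(\operatorname{Re}(z^{-k/2}h_i)\bigr)^2=\tfrac12|h_i|^2(1+\operatorname{Re}\beta_{i,k}),\qquad \bigl(\operatorname{Im}(z^{-k/2}h_i)\bigr)^2=\tfrac12|h_i|^2(1-\operatorname{Re}\beta_{i,k}). \tag{11}$$

With $t=\cos\theta$, define symmetric measures $\nu_i$ and polynomials $P_j$ by

$$\int f\,d\nu_i=\frac1{K_1\cdots K_i}\int_0^{2\pi}\frac{f(t)}{|h_i(z)|^2}\frac{d\theta}{2\pi},\qquad P_j(t)=\operatorname{Re}\bigl(z^{-j}h_i(z)\bigr)\quad(n_i\le j\le n_{i+1}).$$

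The two definitions of $P_{n_i}$ agree. Each $P_j$ has degree $j$ and is a convex combination of $T_0,\dots,T_j$.

Let $\nu=\nu_\sigma$. Let $Q_j$ be the polynomials of Lemma 1 for $\nu$ and the restart points $n_1,\dots,n_\sigma$. For $0\le\rho<1$, define

$$\langle f,g\rangle_\rho=\int_0^{2\pi}\frac{fg}{|h_\sigma|^2}\,\Pi_\rho\,\frac{d\theta}{2\pi},\qquad \Pi_\rho=\frac{1-\rho^2}{1-2\rho t+\rho^2},$$

with norm $\|\cdot\|_\rho$. The proof consists of four points.

(Point 1) The measures $\nu_i$ and $\nu_{i-1}$ agree on polynomials of degree less than $2n_i$. The $P_j$ are the orthogonal polynomials of $\nu$.

(Point 2) With $\gamma=1/(2N+2)$, the model problem for $\nu$ can be completed to an inconsistent one with $\|u_0\|=1$. The $n_i$ can be chosen to be exactly the restart points of the rule on this problem.

(Point 3) For $0<\rho<1$ and $j\le N$, the angle between the lines spanned by $P_j$ and $Q_j$, in $\langle\cdot,\cdot\rangle_\rho$, has tangent at most $1/(4\ell)$.

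(Point 4) For $j\le N$, we have $\|Q_j\|_0^2\ge1/32$.

**Proof of (Point 1).** By (9), on the circle,

$$\frac1{K_i|h_i|^2}=\frac1{|h_{i-1}|^2}\,\frac{1-a_i^2}{|1+a_i\beta|^2}=\frac1{|h_{i-1}|^2}\Bigl(1+2\operatorname{Re}\sum_{l\ge1}(-a_i\beta)^l\Bigr).$$

The function $\beta^l/|h_{i-1}|^2=z^{2n_i}\beta^{l-1}/h_{i-1}^2$ contains only frequencies at least $2n_i$. This proves the first claim.

Let $n_i<j\le n_{i+1}$. Then $P_j/|h_i|^2=\operatorname{Re}(z^j/h_i)$ contains only frequencies of modulus at least $j$. Hence $\int P_jg\,d\nu_i=0$ for $\deg g<j$. Because $\deg(P_jg)<2n_{i+1}$, we may replace $\nu_i$ by $\nu$.

**Proof of (Point 2).** For $n_i<j\le n_{i+1}$,

$$P_{j-1}-P_j=-2\sin(\theta/2)\operatorname{Im}(z^{-j+1/2}h_i).$$

The integrand in (6) has degree $2j-1$. So (Point 1), (11) and $\beta_{i,2j-1}(0)=0$ give

$$\int\frac{(P_{j-1}-P_j)^2}{1-t}\,d\nu=\frac1{K_1\cdots K_i}\le1. \tag{12}$$

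By Lemma 1, the part of $u_0$ in the range of $B$ has squared norm at most $\gamma(N+1)=1/2$. We add a null component that makes $\|u_0\|=1$.

We now choose the $n_i$ one at a time, starting from the problem for $\nu_0$. Suppose that, on the problem for $\nu_i$, the first $i$ restarts occur at $n_1,\dots,n_i$. If there is no further restart before iteration $N$, put $\sigma=i$ and stop. Otherwise, let $n_{i+1}$ be the next restart point and form $\nu_{i+1}$.

The problems for $\nu_i$ and $\nu_{i+1}$ have the same moments $u_0^{\mathrm T}B^lu_0$ for $l\le2n_{i+1}$. For $l=0$, both equal one. For $l\ge1$, the moment is the integral of a polynomial of degree $l-1<2n_{i+1}$, and (Point 1) applies. Hence the rule makes the same decisions on both problems, up to and including the restart at $n_{i+1}$. The process stops with $\sigma\le s$.

**Proof of (Point 3).** For $n_i\le j\le n_{i+1}$ and $0\le\rho<1$, (10), (11) and the Poisson formula give

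$$\|P_j\|_\rho^2\ge\tfrac12\bigl(1+\beta_{i,2j}(\rho)\bigr)\ge\tfrac12. \tag{13}$$

Fix $\rho>0$ and put $\tau=(\rho+\rho^{-1})/2>1$. Then $(\tau-t)\Pi_\rho$ is constant. Let

$$e_j=\min_{\alpha\in\mathbb R}\|P_j-\alpha Q_j\|_\rho .$$

In the first cycle, $e_j=0$. Consider $j=n_i+k\le N$ in a later cycle, and let $\mathcal P_k$ denote the polynomials of degree at most $k$. Since $Q_j(\tau)\neq0$,

$$Q_{n_i}\mathcal P_k=\operatorname{span}(Q_j)\oplus(\tau-t)Q_{n_i}\mathcal P_{k-1}.$$

Both $P_j$ and $Q_j$ are orthogonal to the second summand in $\langle\cdot,\cdot\rangle_\rho$, by their orthogonality relations for $\nu$. Therefore $e_j$ is the distance from $P_j$ to the whole space $Q_{n_i}\mathcal P_k$. Using the elements $\alpha T_kQ_{n_i}$ of this space and $|T_k|\le1$, we obtain

$$e_j\le e_{n_i}+\|P_j-T_kP_{n_i}\|_\rho. \tag{14}$$

By definition,

$$P_j-T_kP_{n_i}=\sin(k\theta)\operatorname{Im}(z^{-n_i}h_i).$$

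Moreover, $\beta_{i,2n_i}=(\beta+a_i)/(1+a_i\beta)$ with $\beta$ as in (9), so $\beta_{i,2n_i}(\rho)\ge a_i$. Thus (10), (11), the Poisson formula and (8) give

$$\|P_j-T_kP_{n_i}\|_\rho^2\le(K_{i+1}\cdots K_\sigma)^2\,\frac{1-a_i}2\le\frac{K_i}{\Gamma^2}\cdot\frac1{K_i+1}\le\frac1{\Gamma^2}.$$

By (14), $e_j\le s/\Gamma=1/(8\ell)$ for all $j\le N$. By (13), the sine of the angle is at most $\sqrt2/(8\ell)<1/(5\ell)$. Since $\ell\ge2$, its tangent is at most $1/(4\ell)$.

**Proof of (Point 4).** Fix $j\le N$ and put

$$g(\rho)=\frac{\langle Q_j,P_j\rangle_\rho}{\|P_j\|_\rho^2}.$$

For $\rho>0$, the polynomial $P_j$ is orthogonal to $(\tau-t)\mathcal P_{j-1}$. Hence $g(\rho)=Q_j(\tau)/P_j(\tau)>0$.

Define $\rho_0=0,\rho_1,\dots,\rho_\ell$ by $(1-\rho_l)/(1+\rho_l)=2^{-l}$. Since $2^{-\ell}\le1/(4N)$, we have $1/\rho_\ell\le1+2/(3N)$. At $\rho=\rho_\ell$, therefore,

$$P_j(\tau)\le\rho_\ell^{-N}\le e^{2/3}<2 .$$

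Also $Q_j(\tau)\ge Q_j(1)=1$, because the zeros of $Q_j$ lie in $(-1,1)$. Thus $g(\rho_\ell)\ge1/2$.

With $y=(1-\rho)/(1+\rho)$, we have $\Pi_\rho=y/\bigl(y^2\cos^2(\theta/2)+\sin^2(\theta/2)\bigr)$. Hence $1/2\le\Pi_{\rho_{l-1}}/\Pi_{\rho_l}\le2$. The Cauchy–Schwarz inequality and (Point 3) now give

$$|g(\rho_{l-1})-g(\rho_l)|\le\frac{\|Q_j-g(\rho_l)P_j\|_{\rho_{l-1}}}{\|P_j\|_{\rho_{l-1}}}\le2\,\frac{\|Q_j-g(\rho_l)P_j\|_{\rho_l}}{\|P_j\|_{\rho_l}}\le\frac{g(\rho_l)}{2\ell}.$$

Therefore $g(0)\ge\frac12(1-\frac1{2\ell})^\ell\ge\frac14$. By (13), $\|Q_j\|_0^2\ge g(0)^2\|P_j\|_0^2\ge1/32$.

Finally, (5), (8) and (Point 4) give

$$\varepsilon_j^2=\frac\gamma4\,\frac{\|Q_j\|_0^2}{K_1\cdots K_\sigma}\ge\frac{\Gamma^{-(3^s-1)}}{256(N+1)},$$

which is (7). The last statement of the theorem follows by taking logarithms. □

## 4 | AN ARBITRARY NUMBER OF RESTARTS

### 4.1 | A lower bound for all schedules

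In the next theorem, one system serves for all schedules. The bound therefore also covers restart points chosen at random or with full knowledge of $A$, $M$ and $b$.

**Theorem 2.** *Let $N\ge0$.*

*(Point 1) There is an SPSD system on which every schedule gives*

$$\varepsilon_j\ge\frac1{2\sqrt{(N+1)(j+1)}}\ge\frac1{2N+2}\qquad(0\le j\le N).$$

*Without restarts, this system has $\varepsilon_j=1/\sqrt{8(N+1)}$ for $1\le j\le N$.*

*(Point 2) There is a symmetric indefinite system on which every schedule gives $\varepsilon_j\ge\sqrt2/(N+2)$ for $0\le j\le N$.*

*Proof.* For (Point 1), use Lemma 1 with the Chebyshev measure $\nu_0$ and $\gamma=1/(N+1)$. By (12) with $i=0$, we have $\|u_0\|=1$ without any null component.

Because $Q_j$ has the parity of $j$, the function $Q_j(\cos\theta)$ is a combination of the $j+1$ exponentials $e^{\mathrm il\theta}$, $l=-j,-j+2,\dots,j$. Its coefficients add up to $Q_j(1)=1$. Parseval's identity and the Cauchy–Schwarz inequality give $\int Q_j^2d\nu_0\ge1/(j+1)$, and (5) gives the bound. Without restarts, $Q_j=T_j$, and $\int T_j^2d\nu_0=1/2$ for $j\ge1$.

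For (Point 2), let $(B,u_0)$ be the system of (Point 1) for $N'=\lfloor N/2\rfloor$. Put

$$\hat B=\operatorname{diag}(B^{1/2},-B^{1/2}),\qquad \hat u_0=(u_0,u_0)/\sqrt2 .$$

Odd powers of $\hat B$ map $(v,v)$ to vectors of the form $(w,-w)$, which are orthogonal to all vectors of the form $(v',v')$. Hence $k$ steps for $\hat B$ map $(v,v)$ to $(R_{\lfloor k/2\rfloor}v,R_{\lfloor k/2\rfloor}v)$.

Thus $\hat u_j=(u,u)/\sqrt2$, where $u$ results from at most $N'$ steps of some schedule for $(B,u_0)$. By (5) and (Point 1),

$$\|\hat B\hat u_j\|^2=u^{\mathrm T}Bu=2\|Bu\|^2\ge\frac1{2(N'+1)^2}\ge\frac2{(N+2)^2}.\qquad\square$$

### 4.2 | Halving the cycle length

We next show that both constants in Theorem 2 are best possible.

**Lemma 2.** *Let $B$ be symmetric, $v_j=R_jv$, $1\le l\le k$ and $0\le\vartheta\le1$. Then*

$$\Delta_l(v_k)\le\vartheta^2\bigl(\|v_{k-l}\|^2-\|v_k\|^2\bigr)+(1-\vartheta)^2\bigl(\|v_k\|^2-\|v_{k+l}\|^2\bigr). \tag{15}$$

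*In particular, $\Delta_l(R_kv)\le\frac14\Delta_{k+l}(v)$.*

*Proof.* Let $w=q(B)v_k\in S_l(v_k)$, where $q(0)=0$ and $\deg q\le l$. Then $w\in S_{k+l}(v)$, so $w\perp v_{k+l}$. Also $q(B)v_{k-l}\in S_k(v)$, so symmetry gives

$$w^{\mathrm T}v_{k-l}=v_k^{\mathrm T}q(B)v_{k-l}=0 .$$

Therefore $v_k$ has the same projection onto $S_l(v_k)$ as

$$\vartheta(v_k-v_{k-l})+(1-\vartheta)(v_k-v_{k+l}).$$

The first difference lies in $S_k(v)$, and the second is orthogonal to $S_k(v)$. The squared norm of this vector is thus the right side of (15). The last claim follows with $\vartheta=1/2$. □

**Theorem 3.** *The following hold for every $b$, $x_0$ and $M$, and every integer $p\ge1$.*

*(Point 1) If $k_i\ge d+k_{i+1}+\dots+k_s$ for $0\le i\le s$, then*

$$\varepsilon_N^2\le\Delta_d(u_N)\le4^{-(s+1)} .$$

*In particular, the schedule $(2^{p-1}d,\dots,2d,d)$ gives $\varepsilon_N\le d/(N+d)$.*

*(Point 2) For symmetric $A$, the schedule $(2^p,\dots,4,2)$ followed by one more cycle of length two has $N=2^{p+1}$ and gives $\min_{j\le N}\varepsilon_j\le\sqrt2/N$.*

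*(Point 3) For SPSD $A$, the schedule $(2^{p-1},\dots,2,1)$ followed by $p$ more cycles of length one has $N=2^p-1+p$ and gives $\min_{j\le N}\varepsilon_j\le1/(2N+1-2p)$.*

*Proof.* For (Point 1), put $l_i=d+k_{i+1}+\dots+k_s$ for $-1\le i\le s$. For $i\ge0$ we have $l_i\le k_i$ and $l_{i-1}=k_i+l_i$. Lemma 2 gives

$$\Delta_{l_i}(u_{n_{i+1}})\le\tfrac14\Delta_{l_{i-1}}(u_{n_i}).$$

Now use $\Delta_{l_{-1}}(u_0)\le1$, $l_s=d$ and (4).

For (Point 2), let $v=u_{N-2}$ and $v'=R_2v$. By (Point 1), $\Delta_2(v)\le4^{-p}$. Since $v'\perp B^2v$, we have $Bv'\perp Bv$. Hence

$$\|Bv\|^2+\|Bv'\|^2=\|B(v-v')\|^2\le\Delta_2(v)\le4/N^2 .$$

One of the two terms on the left is at most $2/N^2$.

For (Point 3), let $v_i=u_{N-p+i}$ for $0\le i\le p$, and let $a=\min_i\|Bv_i\|$. We may assume $a>0$. By (4), $y_i=\Delta_1(v_i)^{1/2}/a\ge1$.

Since $v_{i+1}\perp Bv_i$,

$$v_i^{\mathrm T}Bv_i+v_{i+1}^{\mathrm T}Bv_{i+1}=(v_i-v_{i+1})^{\mathrm T}B(v_i-v_{i+1})\le\Delta_1(v_i).$$

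Since $B$ is SPSD, $v_i^{\mathrm T}Bv_i=\|Bv_i\|\Delta_1(v_i)^{1/2}\ge a^2y_i$. Therefore $y_i+y_{i+1}\le y_i^2$, that is,

$$2-y_{i+1}\ge(1+y_i)(2-y_i).$$

If $y_0<2$, this gives $1\ge2-y_p\ge2^p(2-y_0)$. So $y_0\ge2-2^{-p}$ in every case. By (Point 1), $\Delta_1(v_0)\le4^{-p}$. Hence

$$a\le\frac{2^{-p}}{2-2^{-p}}=\frac1{2N+1-2p}.\qquad\square$$

For arbitrary $N$, the longest halving schedule of (Point 1) that fits into $N$ iterations gives $\min_{j\le N}\varepsilon_j\le2d/(N+d)$. Thus the optimal order is $N^{-1}$ for all $N$.

### 4.3 | The last iterate of a fixed schedule

**Theorem 4.** *For every fixed schedule with $s$ restarts, the supremum of $\varepsilon_N$ over SPSD systems is at least $2^{-(s+1)}$. Hence, for SPSD systems and for general symmetric systems, the best worst-case value over all schedules with $s$ restarts is exactly $2^{-(s+1)}$.*

*Proof.* The upper bound is Theorem 3 (Point 1).

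For the lower bound, we first note a continuity property. If $Bv,\dots,B^kv$ are linearly dependent, then $S_k(v)$ is invariant under $B$. It then contains $B^2R_kv$, so $BR_kv=0$, and later cycles change nothing. Hence, if a schedule ends with $Bu_N\ne0$, these vectors are independent in every cycle. At such a point, $u_N$ depends continuously on $(B,u_0)$.

We use induction on the number of cycles, with positive definite matrices of norm one. For the empty schedule, $B=1$ and $u_0=1$ give the value $1$. Suppose that $(B',u')$, with $\|u'\|=1$, gives the value $a>0$ for some schedule. We show that values arbitrarily close to $a/2$ occur when a cycle of any length $k$ is placed in front.

Let $\Theta$ be diagonal with $k-1$ distinct entries in $(0,1)$ that are not eigenvalues of $B'$. Let $q$ be the polynomial of degree $k-1$ with these zeros and $q(0)=1$. With $\mathbf 1$ the vector of ones and $0<\xi<1$, put

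$$B_\xi=\operatorname{diag}(\xi,B',\Theta),\qquad v_\xi=\bigl(1,\ -\xi(B'q(B'))^{-1}u',\ \sqrt\xi\,\mathbf 1\bigr).$$

The space $S_k(v_\xi)$ is spanned by $\xi^{-1}B_\xi q(B_\xi)v_\xi$ and $\xi^{-1/2}B_\xi^lv_\xi$, $1\le l<k$. As $\xi\to0$, these vectors tend to the linearly independent vectors

$$(1,-u',0)\qquad\text{and}\qquad(0,0,\Theta^l\mathbf 1),\quad1\le l<k .$$

Moreover, $v_\xi\to(1,0,0)$. Hence

$$R_kv_\xi\to(1,0,0)-\tfrac12(1,-u',0)=\tfrac12(1,u',0).$$

For the limit matrix $\operatorname{diag}(0,B',\Theta)$, the first component lies in the null space. So the remaining cycles give the value $a/2$. The continuity property and $\|v_\xi\|\to1$ complete the induction. □

## 5 | AUTOMATIC CHOICE OF THE RESTART POINTS

The test in Reference 1 detects a small decrease of the residual norm in one step. We apply it after every iteration, in the form

$$\text{restart from }x_j\text{ if }\ \eta_{j-1}-\eta_j<\delta. \tag{16}$$

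This test may restart very often, as may a constant cycle length, so Theorem 1 does not settle either case. Neither improves the exponent.

**Proposition 2.** *Let $N\ge1$. For every constant cycle length $k$, and for the test (16) with every $\delta>0$, there is an SPSD system with $\min_{j\le N}\varepsilon_j\ge1/(6\sqrt{N+1})$.*

*Proof.* We may assume $k\le N$. We use a two-cycle on $k+1$ nodes, of the kind studied by Forsythe.[9]

Let $t_l=\cos(l\pi/k)$ for $0\le l\le k$. Let $w_l=1/k$, except that $w_0=w_k=1/(2k)$. For these weights, $T_0,\dots,T_k$ are orthogonal and have squared norms at least $1/2$. Put

$$\phi=\frac1{\sqrt{k(N+1)}},\qquad\tau=\cosh\phi,\qquad\gamma=\tanh(\phi/2)\tanh(k\phi).$$

Let $B$ have eigenvalues $\mu_l=(\tau-t_l)/(\tau+1)$, and let $u_0$ have squared components $\gamma w_l/\mu_l$. Averaging the series

$$\frac1{\tau-\cos\theta}=\frac1{\sinh\phi}\sum_{m\in\mathbb Z}e^{-|m|\phi}e^{\mathrm im\theta}$$

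over $2k$ equispaced points gives $\sum_lw_l/(\tau-t_l)=\coth(k\phi)/\sinh\phi$. Hence $\|u_0\|=1$.

By orthogonality, $m\le k$ steps multiply the $l$th component by $T_m(t_l)/\cosh(m\phi)$. Because $|T_k(t_l)|=1$, every cycle uses the same polynomials. Let $j=qk+m\le N$ with $0\le m<k$. The symmetry of the nodes and $\cosh^2y\le e^{y^2}$ give

$$\varepsilon_j^2\ge\frac{\gamma\tau}{2(\tau+1)}\cosh(k\phi)^{-2q}\cosh(m\phi)^{-2}\ge\frac\gamma4e^{-kj\phi^2}\ge\frac\gamma{4e}.$$

By concavity, $\gamma\ge\tanh(1/2)\tanh(1)\,k\phi^2>0.35/(N+1)$. This proves the claim for constant length.

Now consider (16). If $\delta>1/(2N+2)$, use the above system with $k=1$. Then

$$\eta_{j-1}-\eta_j\le1-1/\cosh\phi\le\phi^2/2<\delta,$$

so the test restarts after every step, and the bound just proved applies.

If $\delta\le1/(2N+2)$, use the system of Theorem 2 (Point 1). By (6) and (12), $\eta_{j-1}^2-\eta_j^2=1/(N+1)$, so $\eta_{j-1}-\eta_j>\delta$. The test never restarts, and $\varepsilon_j\ge1/\sqrt{8(N+1)}$. □

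Lemma 2 suggests a different test, which also uses only the scalars $\eta_j$.

---
**Algorithm 2** Right preconditioned MINRES with automatic halving

1: Choose a tolerance $0<\epsilon<1$. Set $d=1$ if $A$ is known to be SPSD, and $d=2$ otherwise.

2: Iterate without restart until a step $k$ at which some power of two $l$, with $d\le l\le k$, satisfies $\eta_{k-l}^2-\eta_k^2\le(\epsilon l/d)^2$.

3: Run further cycles of lengths $l/2,l/4,\dots,d$ (none if $l=d$), and return the last iterate.

---

**Proposition 3.** *Algorithm 2 returns an iterate with $\varepsilon_N\le\epsilon$, where $N<2k<4d/\epsilon$.*

*Proof.* With $\vartheta=1$, (15) gives $\Delta_l(u_k)\le(\epsilon l/d)^2$. By Lemma 2, each cycle in line 3 halves the index of $\Delta$ and divides the bound by four. Hence $\Delta_d(u_N)\le\epsilon^2$, and (4) applies.

The test in line 2 holds when $k=l$ is the smallest power of two that is at least $d/\epsilon$. Thus $k<2d/\epsilon$, and $N=k+l-d<2k$. □

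The algorithm needs no estimate of $\lambda$. By Theorem 2, its iteration bound has the optimal order among restarted MINRES iterations. Unrestarted MINRES and the test (16) need at least order $\epsilon^{-2}$ iterations in the worst case.

## 6 | CONCLUDING REMARK

In exact arithmetic, the best worst-case order of the normal equation residual of restarted MINRES is $N^{-1}$, for semidefinite and indefinite matrices alike. A bounded number of restarts, placed by a rule as in Definition 1, leaves the exponent at $1/2$.

These are worst-case statements in the normalization (3). They do not determine the cause of the gains in the particular experiments of Reference 1, and we have not analyzed or tested Algorithm 2 in floating-point arithmetic.

Two questions about the best iterate remain open. The first is whether Theorem 1 holds without its logarithmic factor, and for rules that are randomized or look ahead. The second is how many restarts a rule needs to reach the order $N^{-1}$. Our bounds place this number between orders $\log\log N$ and $\log N$.
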